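\documentclass[11pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gau}{\mathfrak{n}}

\title{The stationary density of a Hawkes-diffusion system determines its dynamics:
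identification and minimax rates from independent snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hawkes-diffusion system is a pair $(X,\lambda)$, where $X$ is a scalar diffusion that jumps at the events of an exponential Hawkes process with intensity $\lambda$. We ask how much of its dynamics can be recovered from the stationary density $\pi$ of the pair. We prove that $\pi$ determines the three Hawkes parameters and, as soon as $X$ jumps at all, both the drift and the volatility, time scale included. It also determines the jump coefficient $a$ when $1+a'>0$. For positive jumps, we then find the minimax rates for estimating the three coefficients from $n$ independent draws from $\pi$. The volatility and the drift are ill-posed of degrees one and two, as for a diffusion path sampled at low frequency. The jump coefficient is ill-posed of degree $\min(2\xi/\beta,1)$, where $\xi$ is the baseline and $\beta$ the decay rate of the intensity. Its rate therefore has a phase transition at $\xi/\beta=1/2$. One minimum distance estimator attains all these rates without knowing the Hawkes parameters. The upper and lower bounds match up to constants, except for a logarithmic factor for $a$ at the critical value.
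\end{abstract}

\renewcommand{\abstractname}{Résumé}
\begin{abstract}
Nous montrons que la densité stationnaire d'un système de Hawkes-diffusion détermine les paramètres du processus de Hawkes, la dérive et la volatilité dès que le coefficient de saut $a$ n'est pas identiquement nul, ainsi que $a$ lorsque $1+a'>0$. Pour des sauts positifs, nous obtenons les vitesses minimax à partir de tirages indépendants de cette densité. Celle de $a$ présente une transition de phase en $\xi/\beta=1/2$.
\end{abstract}

\section{Introduction}

We consider the scalar jump diffusion
\begin{equation}\label{eq:model}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t+a(X_{t-})\,\dd N_t,
\qquad
\lambda_t=\xi+\int_{(-\infty,t)}\alpha e^{-\beta(t-r)}\,\dd N_r ,
\end{equation}
where $N$ is a Hawkes process with intensity $\lambda$, independent of the Brownian motion $W$. It can describe a membrane potential that receives bursts of spikes, or a price exposed to clustered shocks. The pair $(X,\lambda)$ is an ergodic Markov process \cite{DLL}. Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL} studied how fast its stationary density $\pi$ can be estimated from a trajectory.

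We ask the converse question: \emph{how much of the dynamics is contained in $\pi$?} In statistical terms, suppose that many independent copies of the system are in equilibrium, and that the state $(X,\lambda)$ of each is read once. No increment and no jump is ever seen. What can be learnt about $b$, $\sigma$, $a$ and $\theta=(\xi,\alpha,\beta)$?

For a scalar diffusion without jumps, the stationary density gives one relation between two unknown functions, and the time scale is lost. Model \eqref{eq:model} has more unknowns, and yet all of them can be recovered, because the intensity is a clock. Every jump sends $\lambda-\xi$ above $\alpha$. If $\lambda-\xi$ is found at a level $u<\alpha$, it crossed $\alpha$ exactly $\beta^{-1}\log(\alpha/u)$ units of time earlier, and no jump has occurred since. The sections of $\pi$ near the baseline are thus the successive time marginals of a diffusion.

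\paragraph{Related works.}
The coefficients of \eqref{eq:model} were estimated nonparametrically in \cite{DL,ADGL22}, from the increments of a path observed at high frequency. In \cite{ADGL} the density $\pi$ is the target of estimation, and the lack of a tractable link between $\pi$ and the coefficients is named as the obstacle to lower bounds. To our knowledge, the injectivity of the map from the coefficients to $\pi$ has not been considered.

For continuous diffusions, Liu and Liu \cite{LL} study the recovery of the drift or of the diffusion coefficient from the invariant measure when the other is known. They point out that the two cannot be recovered together, even in dimension one. Guan et al.\ \cite{Guan} prove that a gradient drift and a constant diffusivity are jointly determined by a flow of time marginals if and only if that flow is not stationary; see \cite{Marg} for further work on time marginals. Here we have a single stationary law, a state-dependent volatility and an unknown jump mechanism. Parametric inference from steady-state samples is studied in \cite{DB}, and reading dynamics from an auxiliary variable in a snapshot is familiar in cell biology \cite{LaManno}.

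The closest statistical results are those of Gobet, Hoffmann and Rei{\ss} \cite{GHR}. For a reflected scalar diffusion sampled at a fixed time step, with $\sigma$ of regularity $s$ and $b$ of regularity $s-1$, they obtain the minimax rates $n^{-s/(2s+3)}$ and $n^{-(s-1)/(2s+3)}$. Their method relies on the dependence between consecutive observations. Doumic et al.\ \cite{DHRR} estimate one unknown function, the division rate of a growth-fragmentation model, from a steady-state sample.

\paragraph{Our contribution.}
We first settle identifiability (Theorem \ref{th:ident}). The law $\pi$ always determines $\theta$. It determines $(b,\sigma)$ if and only if $a\not\equiv0$, with no genericity condition. It determines $a$ when $1+a'>0$, and it may fail to do so otherwise.

We then quantify the recovery for positive jumps. Let $\sigma$ and $a$ have H\"older regularity $s\ge3$, and let $b$ have regularity $s-1$. From $n$ independent draws from $\pi$, the minimax risks for the squared supremum norm on a compact interval are of order
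\[
\sigma:\ \Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+3}},\qquad
b:\ \Big(\frac{\log n}{n}\Big)^{\frac{2(s-1)}{2s+3}},\qquad
a:\ \begin{cases}
\big(\frac{\log n}{n}\big)^{\frac{2s}{2s+1+4\xi/\beta}}, & \xi/\beta<1/2,\\[4pt]
\big(\frac{\log n}{n}\big)^{\frac{2s}{2s+3}}, & \xi/\beta>1/2
\end{cases}
\]
(Theorems \ref{th:upper} and \ref{th:lower}). The exponents for $\sigma$ and $b$ are those of \cite{GHR}, although our observations are independent. When the baseline is low, $a$ can be estimated faster than $\sigma$, with an exponent that varies continuously with $\xi/\beta$.

The upper bounds come from a deterministic stability estimate (Theorem \ref{th:stab}). The lower bounds come from a bound on the $\chi^2$ divergence between two stationary laws, only one of which needs to be explicit (Proposition \ref{prop:chi}).

\paragraph{Outline of the paper.}
Section \ref{sec:model} sets out the model. Section \ref{sec:ident} states the identifiability and stability theorems, and Section \ref{sec:estim} gives the estimator and the rates. The properties of $\pi$ on which they rest are collected in Section \ref{sec:prob}. The theorems are proved in Section \ref{sec:proofs}, and the results of Section \ref{sec:prob} in Section \ref{sec:tech}.

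\section{Model and assumptions}\label{sec:model}

A \emph{system} is a quadruple $S=(\theta,b,\sigma,a)$ satisfying the following two assumptions.

\begin{ass}\label{ass:H}
$\xi>0$ and $0<\alpha<\beta$.
\end{ass}

\begin{ass}\label{ass:X}\leavevmode
\begin{enumerate}[label=\roman*)]
\item The functions $b,\sigma,a$ are of class $C^1$, with bounded derivatives.
\item The function $a$ is bounded, and $0<\inf\sigma\le\sup\sigma<\infty$.
\item There are $C,c>0$ such that $xb(x)\le C-cx^2$ for all $x$.
\end{enumerate}
\end{ass}

We write
\[
\kappa=\xi/\beta,\qquad \iota=\min(2\kappa,1),\qquad D=\sigma^2/2,\qquad \phi(x)=x+a(x).
\]
The image of a measure $\mu$ by $\phi$ is $\phi_*\mu$. We identify absolutely continuous measures with their densities. The diffusion without jumps has generator and invariant probability
\[
Lf=Df''+bf'=\frac1m(Dmf')',\qquad m(x)\propto\frac1{D(x)}\exp\int_0^x\frac bD .
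\]
We use the following classical facts about its semigroup $(P_t)$. It has positive transition densities and is symmetric in $L^2(m)$. For every probability $\mu$, we have $\mu P_t\to m$, and $v(t,\cdot)=\dd(\mu P_t)/\dd m$ is a classical solution of $\partial_tv=Lv$ for $t>0$.

Let $U_t=\lambda_{t+}-\xi$. We mostly use the coordinate $u$ of $U$, and $\lambda$ then stands for the function $\xi+u$. The generator of $(X,U)$ is
\[
\G\Psi(x,u)=L\Psi(x,u)-\beta u\,\partial_u\Psi(x,u)+\lambda\big[\Psi(\phi(x),u+\alpha)-\Psi(x,u)\big],
\]
and $\Q$ denotes its action on functions of $u$ alone. Every system has a unique stationary law $\pi=\pi_S$, which has a density (Section \ref{sec:prob}). When two systems are compared, their stationary laws are always understood as laws of $(X,\lambda)$. Objects attached to the second system carry a tilde.

\section{Identification of the dynamics from the invariant distribution}\label{sec:ident}

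\subsection{Identifiability}

\begin{theo}\label{th:ident}
Let $S$ and $\wt S$ be two systems with the same stationary law.
\begin{enumerate}[label=\roman*)]
\item We have $\theta=\wt\theta$.
\item If $a\not\equiv0$, then $b=\wt b$ and $\sigma=\wt\sigma$.
\item If $1+a'>0$ on $\R$, then $a=\wt a$.
\end{enumerate}
In particular, if $a\not\equiv0$ and $1+a'>0$, no other system has the same stationary law as $S$.
\end{theo}

\begin{rem}
Neither condition on $a$ can be dropped. If $a\equiv0$, then $\pi$ is the product of $m$ and of the law of $\lambda$. It does not change when $(b,\sigma)$ is replaced by $(cb,\sqrt c\,\sigma)$.

For iii), take $b(x)=-x$ and $\sigma=1$. Let $\phi$ be smooth and odd, equal to the identity outside $[-3,3]$, zero on $[1,2]$, and not identically zero on $(0,1)$. Put $\wt\phi=-\phi$ on $[-1,1]$ and $\wt\phi=\phi$ elsewhere. By uniqueness, $\pi$ is even in $x$. The maps $\phi$ and $\wt\phi$ give the same image to every even measure, so $\wt\pi=\pi$ by Proposition \ref{prop:fixed}.
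\end{rem}

\subsection{Stability for H\"older regularity}

For $r>0$, the norm $\|f\|_{C^r}$ is the sum of the supremum norms of the derivatives of order $0,\dots,l$, where $l$ is the largest integer strictly below $r$, and of the $(r-l)$-H\"older constant of $f^{(l)}$. We write $\|f\|_I=\sup_I|f|$.

\begin{definition}
For $s\ge3$ and $\mathcal L>0$, the class $\Sigma=\Sigma(s,\mathcal L)$ consists of the triples $(b,\sigma,a)$ such that
\[
|b(0)|+\|b'\|_{C^{s-2}}+\|\sigma\|_{C^s}+\|a\|_{C^s}\le\mathcal L,\qquad
\min(\sigma,\,a,\,1+a')\ge\frac1{\mathcal L},\qquad
xb(x)\le\mathcal L-\frac{x^2}{\mathcal L}.
\]
\end{definition}

We also fix a compact set $\Theta$ of parameters satisfying Assumption \ref{ass:H}. We compare probabilities on $\R^2$ with the metric
\[
d(\mu,\mu')=\sup_R\big|\sqrt{\mu(R)}-\sqrt{\mu'(R)}\big| ,
\]
where $R$ ranges over all products of two intervals, bounded or not. It is dominated by the Hellinger distance.

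\begin{theo}\label{th:stab}
Let $\theta\in\Theta$ and let $I$ be a compact interval. There is $C=C(\theta,\Theta,s,\mathcal L,I)$ such that, for all $S\in\{\theta\}\times\Sigma$, all $\wt S\in\Theta\times\Sigma$ and all $\eta>0$ with $d(\pi,\wt\pi)\le\eta$,
\[
|\wt\theta-\theta|\le C\eta,\qquad
\|\wt\sigma-\sigma\|_I\le C\eta^{\frac{2s}{2s+3}},\qquad
\|\wt b-b\|_I\le C\eta^{\frac{2(s-1)}{2s+3}},\qquad
\|\wt a-a\|_I\le C\eta^{\frac{2s}{2s+2\iota+1}} .
\]
\end{theo}

\section{Estimator of the coefficients from independent snapshots}\label{sec:estim}

We observe $n$ independent pairs $(X_i,\lambda_i)$ with law $\pi_S$, for an unknown $S\in\Theta\times\Sigma$. Their empirical measure is $\PP_n$.

\subsection{Minimum distance estimator}

Since $L^1(\R^2)$ is separable, there is a sequence $(S_k)$ in $\Theta\times\Sigma$ whose stationary laws are dense in total variation among those of the class. Let $\wh S=(\wh\theta,\wh b,\wh\sigma,\wh a)$ be the first term of this sequence such that
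\begin{equation}\label{eq:estim}
d(\pi_{\wh S},\PP_n)\le\inf_k d(\pi_{S_k},\PP_n)+\frac1n .
\end{equation}
The minimum distance principle is classical, see for instance \cite{Yat}. The square roots in $d$ force a good fit on rectangles of all sizes and shapes at once, so no bandwidth has to be chosen.

\subsection{Rates of convergence}

\begin{theo}\label{th:upper}
Let $\theta\in\Theta$ and let $I$ be a compact interval. There is $C>0$ such that, for all $n\ge2$ and all $(b,\sigma,a)\in\Sigma$,
\begin{align*}
\E|\wh\theta-\theta|^2&\le C\,\frac{\log n}n, &
\E\|\wh\sigma-\sigma\|_I^2&\le C\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+3}},\\
\E\|\wh b-b\|_I^2&\le C\Big(\frac{\log n}n\Big)^{\frac{2(s-1)}{2s+3}}, &
\E\|\wh a-a\|_I^2&\le C\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+2\iota+1}} .
\end{align*}
\end{theo}

In the next statement the infima are over all estimators, which may use the value of $\theta$.

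\begin{theo}\label{th:lower}
Let $\theta$ satisfy Assumption \ref{ass:H}, let $\mathcal L$ be large enough in terms of $\beta$, and let $I$ be a compact interval with nonempty interior. There is $c>0$ such that, for large $n$,
\begin{gather*}
\inf_{\check\sigma}\sup_\Sigma\E\|\check\sigma-\sigma\|_I^2\ge c\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+3}},\qquad
\inf_{\check b}\sup_\Sigma\E\|\check b-b\|_I^2\ge c\Big(\frac{\log n}n\Big)^{\frac{2(s-1)}{2s+3}},\\
\inf_{\check a}\sup_\Sigma\E\|\check a-a\|_I^2\ge
\begin{cases}
c\,\big(\frac{\log n}n\big)^{\frac{2s}{2s+2\iota+1}}, & \kappa\ne1/2,\\[3pt]
c\,n^{-\frac{2s}{2s+3}}, & \kappa=1/2 .
\end{cases}
\end{gather*}
\end{theo}

The bound for $a$ is proved with $b$ and $\sigma$ held fixed. For $\kappa\neq1/2$, ignorance of $\theta$, $b$ and $\sigma$ therefore costs nothing in the rate for $a$.

\subsection{Comments}

\paragraph{On an inversion formula.}
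For a function $g$ of $u$, put
\[
q_g(x)=\int g(u)\,\pi(x,u)\,\dd u .
\]
If $g\in C_c^\infty(0,\alpha)$, then $g(U+\alpha)=0$, so the identity $\pi(\G(f\otimes g))=0$ does not involve $a$. It reads
\[
(Dq_g)'-bq_g=\mathcal J_g,\qquad \mathcal J_g(x)=\E\big[\one_{\{X\le x\}}\big(\beta Ug'(U)+\lambda g(U)\big)\big].
\]
Two such functions give
\[
\frac{\sigma^2}2=\frac{q_{g_0}\mathcal J_{g_1}-q_{g_1}\mathcal J_{g_0}}{q_{g_0}q_{g_1}'-q_{g_1}q_{g_0}'},
\qquad b=\frac{(Dq_{g_0})'-\mathcal J_{g_0}}{q_{g_0}},
\]
wherever the denominators do not vanish; see Lemma \ref{lem:wronsk}. The use of the generator to produce moment conditions goes back to Hansen and Scheinkman \cite{HS}.

\paragraph{On the phase transition.}
Here is an informal explanation. A feature of $a$ of width $h$ is erased by the diffusion in a time of order $h^2$, during which $U$ moves by about $h^2$. The density of $U$ behaves like $u^{\kappa-1}$ at the origin. A share of order $h^{2\kappa}$ of all jumps therefore lands in the layer $\alpha\le u\le\alpha+h^2$, against $h^2$ for an ordinary layer of that width. Information is quadratic in the signal. This one layer thus outweighs the $h^{-2}$ ordinary ones when $h^{4\kappa}\gg h^2$, that is, when $\kappa<1/2$. The parameters simulated in \cite{ADGL} have $\kappa=1/4$ and fall in this regime.

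\paragraph{On the limits of the results.}
At $\kappa=1/2$, our two bounds for $a$ differ by a power of $\log n$. The estimator uses the class $\Sigma$, and we do not address its computation. Positivity of $a$ is used only in Lemma \ref{lem:wronsk}. For jumps of both signs we prove identifiability but no rate.

\section{Probabilistic results}\label{sec:prob}

We first decompose the stationary law according to the last jump. This device is standard for piecewise deterministic processes \cite{Costa,Loch}, and the study of $\lambda$ as a Markov process goes back to Oakes \cite{Oakes}. Put
\[
E(u)=u^\kappa e^{u/\beta},\qquad \tau(w,u)=\beta^{-1}\log(w/u).
\]
Started from $w$, the process $U$ reaches $u<w$ without jumping with probability $E(u)/E(w)$, and this takes a time $\tau(w,u)$. The potential kernel of the process killed at its first jump is thus
\begin{equation}\label{eq:R}
\mathcal R\Phi(x,w)=\int_0^w\frac{E(u)}{\beta uE(w)}\,P_{\tau(w,u)}[\Phi(\cdot,u)](x)\,\dd u .
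\end{equation}
We set $\K\Phi(x,u)=(\xi+u)\,\mathcal R\Phi(\phi(x),u+\alpha)$. For the lower bounds we also need \emph{extended systems}, in which $a$ is allowed to be a bounded smooth function of $(x,u)$.

\begin{prop}\label{prop:fixed}
Every system, extended or not, has a unique stationary law $\pi$. The law of $U$ depends only on $\theta$ and has moments of all orders. The moment $\pi(x^2)$ is bounded in terms of $\theta$ and of the constants in Assumption \ref{ass:X} ii)--iii). The signed measures $\mu$ with $|\mu|(\lambda)<\infty$ and $\mu=\mu\K$ are exactly the multiples of $\pi$.
\end{prop}

\begin{prop}\label{prop:renewal}
For every system, $\pi$ has a density $\pi(x,u)=p(u)\nu_u(x)$ on $\R\times(0,\infty)$. Here $p$ is positive and continuous, and $(\nu_u)$ is a weakly continuous family of probability densities. The measures $M_u=\beta up(u)\nu_u/E(u)$ satisfy
\begin{equation}\label{eq:renewal}
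M_u=\int_{(u-\alpha)_+}^\infty\frac{(\xi+w)p(w)}{E(w+\alpha)}\,(\phi_*\nu_w)P_{\tau(w+\alpha,u)}\,\dd w .
\end{equation}
In particular,
\begin{equation}\label{eq:strip}
p(u)=c_\theta\,u^{\kappa-1}e^{u/\beta}\quad\text{and}\quad \nu_u=\nu_\alpha P_{\tau(\alpha,u)}\qquad\text{for }0<u\le\alpha .
\end{equation}
Moreover, $p(u)\le C_\theta\,p(u+\alpha)$ for $u\ge\alpha$.
\end{prop}

In the next two lemmas, $\theta$ and a compact interval $I$ are fixed, and the constants are uniform over $\Sigma$.

\begin{lemma}\label{lem:reg}
For $0<u\le3\alpha/4$, we have $\inf_I\nu_u\ge c>0$ and $\|\nu_u\|_{W^{3,\infty}(I)}\le C$. For $0<u\le3\alpha/2$, we have $\|\nu_u\|_{W^{2,\infty}(I)}\le C$.
\end{lemma}

\begin{lemma}\label{lem:wronsk}
There are $c>0$ and finitely many pairs $(g_0,g_1)$ of functions in $C_c^\infty(0,\alpha/2)$ with the following property. For every element of $\Sigma$ and every $x\in I$, one of these pairs satisfies $|q_{g_0}q_{g_1}'-q_{g_1}q_{g_0}'|(x)\ge c$.
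\end{lemma}

The lower bounds are obtained by perturbing the system $S_0$ given by
\[
b_0(x)=-\beta x,\qquad D_0=\beta,\qquad a_0=1 .
\]
For $S_0$, the process $X-U/\alpha$ has no jumps and is an Ornstein--Uhlenbeck process. In the coordinates $(z,u)$, with $z=x-u/\alpha$, we therefore have
\[
\G_0=\beta\mathcal O+\Q,\qquad \mathcal O=\partial_z^2-z\partial_z,\qquad \pi_0=\gau\otimes p,
\]
where $\gau$ is the standard Gaussian density. We write $\|\cdot\|$ for the norm of $L^2(\pi_0)$ and $|\cdot|_\gau$ for that of $L^2(\gau)$. Let $\mathcal D$ be the space of smooth functions on $\R\times[0,\infty)$ that have polynomial growth, together with all their derivatives.

\begin{prop}\label{prop:chi}
Let $\wt S$ be a system, extended or not, whose drift and volatility are smooth with bounded derivatives of all positive orders. Put $\B=\wt\G-\G_0$. Suppose that, for some $\epsilon\le1/4$ and all $\Psi\in\mathcal D$,
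\[
\|\B\Psi\|\le\tfrac12\|\G_0\Psi\|\qquad\text{and}\qquad|\pi_0(\B\Psi)|\le\epsilon\|\G_0\Psi\| .
\]
If $\wt S$ has the same parameter $\theta$ as $S_0$, then $\chi^2(\wt\pi,\pi_0)\le6\epsilon^2$.
\end{prop}

\begin{lemma}\label{lem:OU}
Let $\Psi\in\mathcal D$ satisfy $\|\G_0\Psi\|\le1$, and put $\mathcal N(u)^2=|\Psi_z(\cdot,u)|_\gau^2+|\Psi_{zz}(\cdot,u)|_\gau^2$. Then
\[
\int_0^\infty\mathcal N(u)^2p(u)\,\dd u\le C_\theta\qquad\text{and}\qquad\sup_{\alpha\le u\le2\alpha}|\Psi_z(\cdot,u)|_\gau\le C_\theta .
\]
\end{lemma}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:ident}}

We use two facts.

\smallskip
\noindent(A) \emph{Let $\mu$ be a finite signed measure and $J$ a nonempty open interval. If $\mu P_t$ vanishes on $J$ for all $t\in(0,t_0)$, then $\mu=0$.}

This is unique continuation. By \cite[Theorem 1.1]{SS}, a solution of a uniformly parabolic equation with $C^1$ leading coefficient and locally bounded lower order coefficients vanishes on $(0,t_0)\times\R$ if it vanishes on $(0,t_0)\times J$. We apply this to $\dd(\mu P_t)/\dd m$ and let $t\to0$.

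\smallskip
\noindent(B) \emph{Let $\phi_1,\phi_2$ be jump maps of systems. If $\phi_1'>0$ and $\phi_{1*}m=\phi_{2*}m$, then $\phi_1=\phi_2$.}

Indeed, the common image has a locally bounded density. If $\phi_2'(x_0)=0$, then $\phi_2$ maps $[x_0,x_0+\delta]$ into an interval of length $o(\delta)$, which is a contradiction. So $\phi_2'$ does not vanish, and it is positive because $\phi_2(x)-x$ is bounded. Two increasing maps with the same image of $m$ coincide.

\paragraph{The Hawkes parameters.}
By Proposition \ref{prop:renewal}, $\xi$ is the left end of the support of $\lambda$. Hence $\pi$ determines $p$ and $(\nu_u)$. The behaviour of $p$ at $0$ gives $\kappa$, and then $\beta$ and the function $E$. By \eqref{eq:renewal}, $up(u)/E(u)$ is constant on $(0,\alpha]$ and strictly decreasing afterwards. This gives $\alpha$ and proves i). By \eqref{eq:strip}, $m=\lim_{u\to0}\nu_u$, so that $m=\wt m$.

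\paragraph{An evolution equation.}
For $r\in\R$ and $u=\alpha e^{\beta r}$, put $\omega_r=M_u-M_u(\R)\,m$. For $r>0$ and $w=\alpha(e^{\beta r}-1)$, put
\[
j(r)=\frac{\beta(w+\alpha)(\xi+w)p(w)}{E(w+\alpha)},\qquad\zeta_r=\phi_*\nu_w-m .
\]
For $r\le0$, set $j(r)=0$ and $\zeta_r=0$. The two systems have the same $\omega$ and $j$. Since $mP_t=m$, formula \eqref{eq:renewal} gives
\begin{equation}\label{eq:mild}
\omega_r=\omega_{r+t}P_t+\int_0^tj(r+t')\,\zeta_{r+t'}P_{t'}\,\dd t',\qquad t\ge0 .
\end{equation}
For $f\in C^2$ with $f'$ compactly supported, it follows that
\begin{equation}\label{eq:weak}
\frac{\dd}{\dd r}\omega_r(f)=-\omega_r(Lf)-j(r)\zeta_r(f),\qquad r\ne0 .
\end{equation}

To prove ii), suppose that $D-\wt D$ has no zero on some open interval $J$. We shall show that $a\equiv0$. Given $\chi\in C_c^1(J)$, choose $f$ with $f'=\chi/((D-\wt D)m)$, so that $(L-\wt L)f=\chi'/m$. Subtracting the two versions of \eqref{eq:weak} yields
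\begin{equation}\label{eq:diff}
\omega_r(\chi'/m)=j(r)\,(\wt\zeta_r-\zeta_r)(f).
\end{equation}

\paragraph{Analysis on $0<u<\alpha$.}
For $r<0$ the right side of \eqref{eq:diff} is zero, so $\omega_r=c(r)m$ on $J$. For $f\in C_c^2(J)$ we have $m(Lf)=0$, and \eqref{eq:weak} shows that $c(r)$ is constant. This constant is zero, because $\omega_r\to0$ as $r\to-\infty$. Thus $\omega_0P_t=\omega_{-t}$ vanishes on $J$ for all $t>0$, and (A) gives $\omega_0=0$. In other words, $\nu_u=m$ for all $u\le\alpha$.

\paragraph{Analysis on $\alpha<u<2\alpha$.}
Let $r_1=\beta^{-1}\log2$. For $0<r\le r_1$ we now have $\zeta_r=\zeta:=\phi_*m-m$, and $\wt\zeta_r$ is constant as well. By \eqref{eq:strip}, on this range,
\begin{equation}\label{eq:j}
j(r)=c_1\big(\xi+\alpha(e^{\beta r}-1)\big)(1-e^{-\beta r})^{\kappa-1},\qquad c_1>0 .
\end{equation}
Put $\bar\jmath(r)=\int_{-\infty}^rj$. By \eqref{eq:diff}, each $\omega_r(\chi'/m)$ is a constant multiple of $j(r)$ on $(0,r_1]$. For $f\in C_c^2(J)$, the function $Lf$ has the form $\chi'/m$, with $\chi=Dmf'$. Integrating \eqref{eq:weak} from $0$ then shows that $\omega_r(f)$ is a constant multiple of $\bar\jmath(r)$. Hence $\omega_r=\bar\jmath(r)\,\omega^*$ on $J$, for a fixed measure $\omega^*$.

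The functions $j$ and $\bar\jmath$ are not proportional, since $\bar\jmath/j$ is positive and tends to $0$ at $0$. Therefore $\omega^*(\chi'/m)=0$ for all $\chi$, and $\omega^*=c_2m$ on $J$ for some constant $c_2$. Set
\[
A_r=\omega_r-c_2\,\bar\jmath(r)\,m,\qquad\zeta^\sharp=\zeta+c_2m .
\]
Then $A_r=0$ for $r\le0$, the measure $A_r$ vanishes on $J$ for $r\le r_1$, and
\begin{equation}\label{eq:A}
A_r=A_{r+t}P_t+\int_0^tj(r+t')\,\zeta^\sharp P_{t'}\,\dd t',\qquad r+t\le r_1 .
\end{equation}

We now remove the source term near $r_1$ by a deconvolution. Redefine $j$ on $(r_1,\infty)$ by formula \eqref{eq:j}, which does not affect \eqref{eq:A}. For $\operatorname{Re}z\ge2$,
\[
\int_0^\infty e^{-\beta zr}j(r)\,\dd r=\frac{c_1}\beta\,\frac{\Gamma(z)\Gamma(\kappa)}{\Gamma(z+\kappa)}\Big(\xi+\frac{\alpha\kappa}{z-1}\Big).
\]
This function has no zero in that half-plane, and its inverse is $O(|z|^\kappa)$. Let $\varphi\in C_c^\infty(0,r_1/2)$. Its Laplace transform decreases faster than any power of $|z|$ there. Laplace inversion thus gives a continuous function $g$, supported in $[0,\infty)$, with $g*j=\varphi$.

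The measures $B_r=\int_0^\infty g(r')A_{r-r'}\,\dd r'$ vanish on $J$ for $r\le r_1$. They satisfy $B_0=0$ and
\[
B_r=B_{r+t}P_t+\int_0^t\varphi(r+t')\,\zeta^\sharp P_{t'}\,\dd t',\qquad r+t\le r_1 .
\]
In particular $B_{r_1}P_t=B_{r_1-t}$ for $t<r_1/2$, so $B_{r_1}=0$ by (A). Taking $r=0$ and $t=r_1$ gives $\int\varphi(t)\,\zeta^\sharp P_t\,\dd t=0$. As $\varphi$ is arbitrary, $\zeta^\sharp=0$. Since $\zeta$ has total mass zero, we get $c_2=0$ and $\phi_*m=m$. By (B), $a\equiv0$.

So $a\not\equiv0$ implies $D=\wt D$. Then $b=(Dm)'/m=\wt b$, which proves ii).

\paragraph{The jump coefficient.}
If $a\not\equiv0$, then $L=\wt L$. If $a\equiv0$, then $\pi=m\otimes p$ and $\omega\equiv0$. In both cases \eqref{eq:weak} gives $\zeta_r=\wt\zeta_r$ for $r>0$. Letting $r\to0$, we get $\phi_*m=\wt\phi_*m$, and (B) proves iii). \qed

\subsection{Proof of Theorem \ref{th:stab}}

The quantities to be estimated are bounded, so we may take $\eta$ small. Constants depend only on $\theta,\Theta,s,\mathcal L$ and $I$. Each step holds on every compact interval, and we use earlier steps on larger intervals without comment.

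We use the coordinate $u=\lambda-\xi$ of $S$ for both systems, so that $u\ge-\xi$. Put
\[
\ell(u)=(\wt\beta-\beta)u+\wt\beta(\xi-\wt\xi),\qquad\wt{\mathcal A}g=(\beta u+\ell)g'+\lambda g .
\]
For $\Psi=f\otimes g$, stationarity gives $\pi((\wt\G-\G)\Psi)=(\pi-\wt\pi)(\wt\G\Psi)$. Explicitly,
\begin{align}
&\pi\big((\wt L-L)f\otimes g\big)-\pi(f\otimes\ell g')
+\pi\big(f\circ\wt\phi\otimes\lambda[g(\cdot+\wt\alpha)-g(\cdot+\alpha)]\big)\notag\\
&\qquad+\pi\big([f\circ\wt\phi-f\circ\phi]\otimes\lambda g(\cdot+\alpha)\big)\notag\\
&\quad=(\pi-\wt\pi)\Big(\wt Lf\otimes g-f\otimes\wt{\mathcal A}g+f\circ\wt\phi\otimes\lambda g(\cdot+\wt\alpha)\Big).\label{eq:key}
\end{align}

Let $\|\cdot\|_{BV}$ be the sum of the supremum norm and the total variation. A function supported in an interval is a signed mixture of indicators of subintervals, with total mass at most its $BV$ norm. Also $|\pi(R)-\wt\pi(R)|\le\eta(2\sqrt{\pi(R)}+\eta)$ for each rectangle. Hence, if $f_1\otimes f_2$ vanishes outside a rectangle $R$,
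\begin{equation}\label{eq:box}
|(\pi-\wt\pi)(f_1\otimes f_2)|\le\|f_1\|_{BV}\|f_2\|_{BV}\;\eta\big(2\sqrt{\pi(R)}+\eta\big).
\end{equation}

\paragraph{The Hawkes parameters.}
Let $\underline\alpha$ be the least value of $\alpha$ on $\Theta$. For $f=1$ and a fixed $g\in C_c^\infty(0,\underline\alpha)$, \eqref{eq:key} and \eqref{eq:box} give $\int\ell g'p=O(\eta)$. By \eqref{eq:strip}, the product of $p$ with a nonzero affine function is not constant on $(0,\underline\alpha)$. So two of the linear forms $\ell\mapsto\int\ell g'p$ are independent, and both coefficients of $\ell$ are $O(\eta)$. Thus $|\wt\beta-\beta|+|\wt\xi-\xi|\le C\eta$.

The choice $f=1$, $g(u)=e^{-u}$ now gives $\pi(\lambda e^{-u})(e^{-\wt\alpha}-e^{-\alpha})=O(\eta)$. Hence $|\wt\alpha-\alpha|\le C\eta$.

\paragraph{The volatility and the drift.}
Fix $x_0\in I$. For $\eta^{2/7}\le h\le1$, call $k$ an \emph{$h$-bump} if it belongs to $W^{2,\infty}(\R)$, is supported in $[x_0-h,x_0+h]$, and satisfies $\|k^{(i)}\|_\infty\le Ch^{-1-i}$ for $i=0,1,2$. Multiplication by a function bounded in $W^{2,\infty}$ preserves this property. From now on $f(x)=\int_{-\infty}^xk$. Then $\|f\|_{BV}\le C$ and $\|\wt Lf\|_{BV}\le Ch^{-2}$. Put
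\[
\T(q,k)=\int q\,\big[(\wt D-D)k'+(\wt b-b)k\big]\,\dd x ,
\]
so that the first term of \eqref{eq:key} is $\T(q_g,k)$.

Take a fixed $g\in C_c^\infty(0,\alpha/2)$. On the left of \eqref{eq:key}, the second term is $O(\eta)$ and the last two vanish. On the right, $\wt Lf\otimes g$ is supported in a rectangle of $\pi$-measure $O(h)$, by Lemma \ref{lem:reg}. The other two products have factors of bounded $BV$ norm. So \eqref{eq:box} gives
\begin{equation}\label{eq:T}
|\T(q_g,k)|\le C\eta h^{-3/2}.
\end{equation}

Let $K$ be a smooth kernel supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $K_h(x)=h^{-1}K((x-x_0)/h)$. Take the pair given by Lemma \ref{lem:wronsk} at $x_0$, and put $\mathcal W=q_{g_0}q_{g_1}'-q_{g_1}q_{g_0}'$. By Lemma \ref{lem:reg}, $\mathcal W$ is bounded in $W^{2,\infty}$ near $x_0$. Hence $k=K_h/\mathcal W$ is an $h$-bump for small $h$, and
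\[
\int K_h\,(\wt D-D)=\T(q_{g_0},q_{g_1}k)-\T(q_{g_1},q_{g_0}k)=O(\eta h^{-3/2}).
\]
The left side equals $(\wt D-D)(x_0)+O(h^s)$. With $h_0=\eta^{2/(2s+3)}$, so that $h_0^s=\eta h_0^{-3/2}$, we obtain
\[
\|\wt D-D\|_I\le Ch_0^s .
\]
This is the bound for $\sigma$.

Next fix a nonzero $g_*\ge0$ in $C_c^\infty(0,\alpha/2)$, and let $q_*=q_{g_*}$. It is bounded below near $x_0$. We have
\[
\T(q_*,K_{h_0}/q_*)=\int K_{h_0}(\wt b-b)+O(h_0^{s-1}),
\]
and \eqref{eq:T} gives $\|\wt b-b\|_I\le Ch_0^{s-1}$.

Finally, for any $q$, we have $\T(q,k)=\T(q_*,kq/q_*)-\int(\wt D-D)\,k\,q_*\,(q/q_*)'$. Every $h$-bump therefore satisfies
\begin{equation}\label{eq:T2}
|\T(q,k)|\le C\,\|q\|_{W^{2,\infty}([x_0-1,x_0+1])}\,\big(\eta h^{-3/2}+h_0^s\big).
\end{equation}

\paragraph{The jump coefficient at one scale.}
Let $G\in C_c^\infty(-1,1)$ be nonnegative, equal to $1$ on $[-\frac12,\frac12]$ and nonincreasing on $[0,1]$. For $h^2\le\delta\le\alpha/4$, we use
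\[
g(u)=G\big((u-\alpha)/\delta\big).
\]
Since $\delta\ge\eta^{4/7}$, we have $|\wt\alpha-\alpha|\le\delta/4$ and $\eta^2\le h\delta$. Moreover $\|\wt{\mathcal A}g\|_{BV}\le C/\delta$. The strip $|u-\alpha|\le\delta$ has $\pi$-measure $O(\delta)$. By Lemma \ref{lem:reg}, its part above $[x_0-h,x_0+h]$ has $\pi$-measure $O(h\delta)$.

We first improve the bound on $\wt\alpha$ by taking $f=1$ in \eqref{eq:key}. The right side is $O(\eta\delta^{-1/2})$, and the second term on the left is $O(\eta)$. For $|t|\le\delta/4$, \eqref{eq:strip} and the shape of $G$ give
\[
\frac{\dd}{\dd t}\int_0^\infty\lambda\,G\Big(\frac{u+t}\delta\Big)p(u)\,\dd u\le-c\,\delta^{\kappa-1}.
\]
The third term is thus at least $c\,\delta^{\kappa-1}|\wt\alpha-\alpha|$ in absolute value, whence
\begin{equation}\label{eq:alpha}
\delta^{\kappa-1}|\wt\alpha-\alpha|\le C\eta\delta^{-1/2}.
\end{equation}

We return to $f=\int_{-\infty}^\cdot k$ and put $\bar k=|\int k|$. Let $\psi=\phi^{-1}$ and $\wt\psi=\wt\phi^{-1}$, which are locally bounded in $C^s$. Define
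\[
\rho_\delta(x)=\int_0^\delta\lambda\,G(u/\delta)\,\pi(x,u)\,\dd u,\qquad
w_\delta=\int_0^1\rho_\delta\circ\big(\wt\psi+t(\psi-\wt\psi)\big)\,\dd t .
\]
By \eqref{eq:strip} and Lemma \ref{lem:reg}, the function $\delta^\kappa/w_\delta$ is locally bounded in $W^{2,\infty}$, uniformly in $\delta$. Since $f(\phi(x))=\int k(y)\one_{\{x\ge\psi(y)\}}\,\dd y$, the fourth term of \eqref{eq:key} equals $\int k\,w_\delta\,(\psi-\wt\psi)$. The other terms are bounded as follows.
\begin{itemize}
\item By Lemma \ref{lem:reg}, $q_g$ is $O(\delta)$ in $W^{2,\infty}$. By \eqref{eq:T2}, the first term is at most $C\delta(\eta h^{-3/2}+h_0^s)$.
\item The second term is $O(\eta)$.
\item The third term involves only $u\le2\delta$, where $\nu_u(|f\circ\wt\phi|)\le C(h+\bar k)$. It is at most $C|\wt\alpha-\alpha|\delta^{\kappa-1}(h+\bar k)$, hence at most $C\eta\delta^{-1/2}(h+\bar k)$ by \eqref{eq:alpha}.
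\item On the right we use \eqref{eq:box}. The first product contributes at most $C\eta h^{-2}(h\delta)^{1/2}$, and the last one $O(\eta)$. In the second we write $f=f\one_{[x_0-h,x_0+h]}+(\int k)\one_{(x_0+h,\infty)}$, and get at most $C\eta\delta^{-1/2}(h^{1/2}+\bar k)$.
\end{itemize}
As $\delta\ge h^2$, these bounds add up to
\begin{equation}\label{eq:scale}
\Big|\int k\,w_\delta\,(\psi-\wt\psi)\Big|\le C\big(\eta\,\delta^{1/2}h^{-3/2}+\eta\,\delta^{-1/2}\,\bar k+\delta h_0^s\big).
\end{equation}

\paragraph{Summation over scales.}
If $\kappa\ge1/2$, take $\delta=\alpha/4$, $h=h_0$ and $k=K_h/w_\delta$. Then \eqref{eq:scale} gives $|\psi-\wt\psi|(x_0)\le Ch_0^s$.

Suppose now that $\kappa<1/2$. Let $h_1=\eta^{2/(2s+1+4\kappa)}$, so that $\eta^{2/7}\le h_1\le h_0$. Choose $H\in[\sqrt{h_1},2\sqrt{h_1})$ such that $H/h_1$ is a power of $2$, and write
\[
K_{h_1}=K_H+\sum_{h\in\{2h_1,4h_1,\dots,H\}}(K_{h/2}-K_h).
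\]
For each term of the sum, apply \eqref{eq:scale} with $\delta=h^2$ and $k=\delta^\kappa(K_{h/2}-K_h)/w_\delta$. Here $\bar k\le Ch$, because $K_{h/2}-K_h$ has integral zero and $\delta^\kappa/w_\delta$ is Lipschitz. Thus
\[
\Big|\int(K_{h/2}-K_h)(\psi-\wt\psi)\Big|\le C\big(\eta h^{-1/2-2\kappa}+h^{2-2\kappa}h_0^s\big).
\]
With $\delta=H^2$ and $k=\delta^\kappa K_H/w_\delta$, we have $\bar k\le C$ and
\[
\Big|\int K_H(\psi-\wt\psi)\Big|\le C\big(\eta H^{-1-2\kappa}+H^{2-2\kappa}h_0^s\big).
\]
Summing, we find
\[
|\psi-\wt\psi|(x_0)\le C\big(h_1^s+\eta h_1^{-1/2-2\kappa}+h_1^{1-\kappa}h_0^s\big).
\]
The first two terms are equal. The third is smaller, because $h_0^s=\eta h_0^{-3/2}\le\eta h_1^{-3/2}$.

In both cases $|\psi-\wt\psi|\le C\eta^{2s/(2s+2\iota+1)}$ on compact intervals. Since $|\wt a(x)-a(x)|\le\|\wt\phi'\|_\infty\,|\psi-\wt\psi|(\phi(x))$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:upper}}

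We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. For a class of sets with shatter coefficient $\mathbb S$, each of the suprema
\[
\sup_R\frac{\pi(R)-\PP_n(R)}{\sqrt{\pi(R)}},\qquad\sup_R\frac{\PP_n(R)-\pi(R)}{\sqrt{\PP_n(R)}}
\]
is at most $2\sqrt{(\log\mathbb S(2n)+\log(4/\delta))/n}$ with probability at least $1-\delta$. For rectangles, $\mathbb S(2n)\le(2n+1)^4$. Moreover $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$. Hence $d(\PP_n,\pi)\le C\sqrt{\log n/n}$ with probability at least $1-2/n$.

By \eqref{eq:estim}, $d(\pi_{\wh S},\pi)\le2d(\PP_n,\pi)+1/n$. On the above event we apply Theorem \ref{th:stab} with $\eta=C\sqrt{\log n/n}$. The losses are bounded, so the complementary event contributes $O(1/n)$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Take $\mathcal L>\max(1+\beta+\sqrt{2\beta},\,1/\beta)$, and fix a nonzero $\chi\in C_c^\infty(-1,1)$. For small $h$, choose $n_h\ge c/h$ disjoint intervals $[x_i-h,x_i+h]$ in $I$. For a small fixed $\varepsilon>0$, put
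\[
\Gamma_i(x)=\varepsilon h^{s+1}\chi\big((x-x_i)/h\big),\qquad\gamma_i=\Gamma_i' .
\]
We drop the index $i$ when convenient. Constants $C$ below do not depend on $i$, $h$ or $\varepsilon$. We check the conditions of Proposition \ref{prop:chi} for $\Psi\in\mathcal D$ with $\|\G_0\Psi\|\le1$, written in the coordinates $(z,u)$.

\paragraph{Perturbation of the volatility and the drift.}
Take $\wt D=\beta+\gamma$, $\wt b=b_0+\gamma'$ and $\wt a=1$. These coefficients belong to $\Sigma$ for small $\varepsilon$. We have $\B\Psi=(\gamma\Psi_z)_z$, so $\|\B\Psi\|\le Ch^{s-1}\le1/2$ by Lemma \ref{lem:OU}. Two integrations by parts in $z$ give
\[
\pi_0(\B\Psi)=\pi_0(z\gamma\Psi_z)=-\pi_0\big(\Gamma\,[z\Psi_{zz}+(1-z^2)\Psi_z]\big).
\]
As $(1+z^2)^2\gau(z)$ is bounded, $|\pi_0(\B\Psi)|\le C\|(1+z^2)\Gamma\|\le C\varepsilon h^{s+3/2}$. Therefore
\begin{equation}\label{eq:chi1}
\chi^2(\wt\pi,\pi_0)\le C\varepsilon^2h^{2s+3}.
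\end{equation}

\paragraph{Perturbation of the jump coefficient.}
We now keep $b_0$ and $D_0$ and take $\wt a=1+\gamma$, which again gives an element of $\Sigma$. Translations are not bounded on $L^2(\gau)$, so we first switch the perturbation off for large $u$. Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\pi^\flat$ be the stationary law of the extended system with jump coefficient $1+\vartheta(hu)\gamma(x)$. For this system,
\[
\B\Psi(z,u)=\lambda\big[\Psi(z+\gamma^u(z),u+\alpha)-\Psi(z,u+\alpha)\big],\qquad\gamma^u(z)=\vartheta(hu)\,\gamma(z+u/\alpha).
\]
We define $\Gamma^u$ from $\Gamma$ in the same way.

Where $\gamma^u(z)\ne0$, we have $\lambda+|z|\le C/h$. Hence $\gau(z)\le C\gau(z+t\gamma^u(z))$ for $t\in[0,1]$. The map $z\mapsto z+t\gamma^u(z)$ has derivative at least $1/2$. Composition with it is therefore bounded on $L^2(\gau)$, uniformly in $t$ and $u$. It follows that
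\[
|\B\Psi(\cdot,u)|_\gau\le Ch^{s-1}|\Psi_z(\cdot,u+\alpha)|_\gau .
\]
We integrate the square against $p$. For $u\le\alpha$ we use the second bound of Lemma \ref{lem:OU}. For $u\ge\alpha$ we use the first one and $p(u)\le Cp(u+\alpha)$. This gives $\|\B\Psi\|\le Ch^{s-1}\le1/2$.

Next, $\pi_0(\B\Psi)=\int\lambda\,Y(u)\,p(u)\,\dd u$, where
\[
Y(u)=\int\big[\Psi(z+\gamma^u(z),u+\alpha)-\Psi(z,u+\alpha)\big]\gau(z)\,\dd z .
\]
For $u\le\alpha$, a first order expansion gives
\[
|Y(u)|\le C|\gamma^u|_\gau\,|\Psi_z(\cdot,u+\alpha)|_\gau\le C\varepsilon h^{s+1/2}.
\]
For all $u$, a second order expansion and the identity $\int\gamma^u\Psi_z\gau=-\int\Gamma^u(\Psi_{zz}-z\Psi_z)\gau$ give
\[
|Y(u)|\le C\Big(\big|(1+|z|)\Gamma^u\big|_\gau+\big|(\gamma^u)^2\big|_\gau\Big)\mathcal N(u+\alpha)\le C\varepsilon h^{s+3/2}e^{-cu^2}\mathcal N(u+\alpha).
\]
Here we used that $\Gamma^u$ is supported in an interval of length $2h$ on which $z=-u/\alpha+O(1)$. We apply the first bound for $u\le h^2$. For $u\ge h^2$ we apply the second one and the Cauchy--Schwarz inequality with weight $p(u+\alpha)$. By Proposition \ref{prop:renewal} and Lemma \ref{lem:OU},
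\[
|\pi_0(\B\Psi)|\le C\varepsilon h^{s+1/2+2\kappa}+C\varepsilon h^{s+3/2}\Big(1+\int_{h^2}^\alpha u^{2\kappa-2}\,\dd u\Big)^{1/2}.
\]
Proposition \ref{prop:chi} now yields
\begin{equation}\label{eq:chi2}
\chi^2(\pi^\flat,\pi_0)\le
\begin{cases}
C\varepsilon^2h^{2s+2\iota+1}, & \kappa\ne1/2,\\
C\varepsilon^2h^{2s+3}\log(1/h), & \kappa=1/2 .
\end{cases}
\end{equation}

\paragraph{Removal of the cutoff.}
We claim that, for every $k\ge1$,
\begin{equation}\label{eq:TV}
\|\pi^\flat-\wt\pi\|_{TV}\le C_kh^k .
\end{equation}
Run the two stationary processes with the same $U$ and $N$. Drive their first coordinates by opposite Brownian motions until they meet, and by the same one afterwards. Let $T=h^{-2k}$ and $\Omega_T=\{\sup_{t\le T}U_t\le1/h\}$. Since $U$ has moments of all orders,
\[
\PP(\Omega_T^c)\le\PP(U_0>1/h)+T\,\E\big[\lambda_0\one_{\{U_0>1/h-\alpha\}}\big]\le C_kh^k .
\]

Condition on the initial values and on a path of $U$ in $\Omega_T$. The two processes then have the same jump map on $[0,T]$, so they stay together once they meet. Before that, their difference $\Delta$ solves $\dd\Delta=-\beta\Delta\,\dd t+2\sqrt{2\beta}\,\dd W$ between jumps. At each jump it is multiplied by a factor in $[\frac12,1+Ch^{s-1}]$. Let $\mathcal E_t$ be the product of these factors up to time $t$, multiplied by $e^{-\beta t}$. Since
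\[
\alpha N_t=U_t-U_0+\beta\int_0^tU_r\,\dd r\le(1+\beta t)/h,
\]
we have $\mathcal E_t\le2$ for small $h$. Thus $\Delta/\mathcal E$ is a continuous local martingale whose bracket is at least $2\beta t$ until it hits $0$. By time change, the probability that this has not happened at time $T$ is at most $C|\Delta_0|/\sqrt T$. As $\E|\Delta_0|\le C$, this proves \eqref{eq:TV}.

\paragraph{Conclusion.}
We use \cite[Theorem 2.5]{Tsy} in the following form. Suppose that $n_h+1$ parameters are at mutual distance at least $2\varsigma$, and that the associated laws satisfy $\mathrm{KL}(Q_i,Q_0)\le\frac1{10}\log n_h$. If $n_h$ is large, then every estimator makes an error at least $\varsigma$ with probability at least $1/2$ under one of the $Q_i$.

For $\sigma$ and $b$, take $h^{2s+3}=\log n/n$, and let the $Q_i$ be the $n$-fold products of $\pi_0$ and of the laws in \eqref{eq:chi1}. Since $\mathrm{KL}\le\chi^2$, the divergences are at most $C\varepsilon^2\log n$. This is less than $\frac1{10}\log n_h$ for small $\varepsilon$. The volatilities are separated by $c\varepsilon h^s$ in $\|\cdot\|_I$, and the drifts by $c\varepsilon h^{s-1}$. The first two bounds follow.

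For $a$, take $h^{2s+2\iota+1}=\log n/n$ if $\kappa\ne1/2$, and $h^{2s+3}=1/n$ if $\kappa=1/2$. The same argument applies to the laws $\pi^\flat$ of \eqref{eq:chi2}, labelled by the functions $1+\gamma_i$. These are separated by $c\varepsilon h^s$. By \eqref{eq:TV}, replacing each $\pi^\flat$ by $\wt\pi$ changes the error probabilities by at most $nC_kh^k$. This tends to $0$ for $k$ large enough. \qed

\section{Proof of technical results}\label{sec:tech}

\subsection{Proof of Proposition \ref{prop:fixed}}

Since $\alpha<\beta$, we have $\Q u^k\le C_k-c_ku^k$ for all $k\ge1$. Assumption \ref{ass:X} gives $\G x^2\le C-cx^2+Cu^2$. Hence $\G(x^2+Au^2)\le C-c(x^2+u^2)$ for $A$ large. The process is Feller, so a stationary law $\pi$ exists by the Krylov--Bogolyubov theorem. The same inequalities give the moment bounds for every stationary law.

Consider the stationary process on the whole time axis. As $\lambda\ge\xi$, there is a last jump before time $0$. Sum over the jump times $t<0$, keeping the one that is followed by no other jump before $0$. The Markov property and the compensation formula give $\pi(\Phi)=\pi(\K\Phi)$ for all $\Phi\ge0$.

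Now let $\mu=\mu\K$ with $|\mu|(\lambda)<\infty$. Then $|\mu|\le|\mu|\K$. We have $\mathcal R\lambda=1$, hence $\K\lambda=\lambda$, so these two measures give the same integral to $\lambda$. They are therefore equal, and both $\mu^+$ and $\mu^-$ are fixed by $\K$. Each $\K((x,u),\cdot)$ has a positive density on $\R\times(0,\alpha)$. Since $\mu^+$ and $\mu^-$ are mutually singular, one of them is zero. Applying this to $\mu-\mu(1)\pi$, which has total mass zero, we get $\mu=\mu(1)\pi$.

In particular the stationary law is unique. The same argument applies to $U$ alone, whose stationary law thus depends only on $\theta$. \qed

\subsection{Proof of Proposition \ref{prop:renewal}}

By \eqref{eq:R}, the identity $\pi=\pi\K$ reads $\pi(\dd x,\dd u)=\frac{E(u)}{\beta u}M_u(\dd x)\,\dd u$, with
\[
M_u=\int_{\{w>u-\alpha\}}\frac{\xi+w}{E(w+\alpha)}\,P_{\tau(w+\alpha,u)}(\phi(x'),\cdot)\,\pi(\dd x',\dd w).
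\]
So $\pi$ has a density, and $u\mapsto M_u$ is weakly continuous by dominated convergence. We have $M_u(\R)>0$ as soon as $\PP(U>u-\alpha)>0$. By induction on $\lceil u/\alpha\rceil$, this holds for all $u>0$. We define $p(u)=E(u)M_u(\R)/(\beta u)$ and $\nu_u=M_u/M_u(\R)$, and obtain \eqref{eq:renewal}. For $u\le\alpha$ it gives $M_u=M_\alpha P_{\tau(\alpha,u)}$, which is \eqref{eq:strip}.

For the last claim, the relation $\int(\Q g)\,p=0$ for $g'\in C_c(0,\infty)$ gives
\[
\beta u\,p(u)=\int_{(u-\alpha)_+}^u(\xi+w)\,p(w)\,\dd w .
\]
Let $u\ge\alpha$. As $M_u(\R)$ is nonincreasing, $p(w)\ge c\,p(u)$ for $w\in[u-\alpha/2,u]$. The last display at the point $u+\alpha/2$ then gives $p(u+\alpha/2)\ge c\,p(u)$. We apply this twice. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

On compact intervals, uniformly over $\Sigma$, the functions $b$ and $D$ are bounded in $W^{2,\infty}$, and $m$ and $1/m$ are bounded in $W^{3,\infty}$. Let $I'$ be the $1$-neighbourhood of $I$, and fix $t_0>0$. The parabolic Harnack inequality and the interior Schauder estimates \cite{Lieb} imply that every nonnegative solution of $\partial_tv=Lv$ on $(t-t_0,t+t_0)\times I'$ satisfies
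\begin{equation}\label{eq:harnack}
\|v(t,\cdot)\|_{W^{3,\infty}(I)}\le C\int_Iv(t+\tfrac{t_0}2,\cdot)\,m,\qquad
\inf_Iv(t,\cdot)\ge c\int_Iv(t-\tfrac{t_0}2,\cdot)\,m .
\end{equation}

We have $P_t(x^2)\le C(1+x^2)$ for all $t$, and $\pi(x^2)\le C$. So \eqref{eq:renewal} gives $\nu_u(x^2)\le C$ for $u\le\alpha$. After enlarging $I$, we may assume $\nu_u(I)\ge1/2$ for these $u$. If $u\le3\alpha/4$, then $\nu_u=\nu_\alpha P_t$ with $t\ge\beta^{-1}\log(4/3)$. The first assertion follows from \eqref{eq:harnack}.

Let $u\le3\alpha/2$. By \eqref{eq:renewal}, $\nu_u$ is an average of the probabilities $\mu P_t$, with $\mu=\phi_*\nu_w$ and $t=\tau(w+\alpha,u)$. It suffices to bound each of them in $W^{2,\infty}(I)$. If $w\ge3\alpha/4$, then $t\ge\beta^{-1}\log(7/6)$ and \eqref{eq:harnack} applies.

If $w<3\alpha/4$, the density $(\nu_w\circ\psi)\,\psi'$ of $\mu$, where $\psi=\phi^{-1}$, is locally bounded in $W^{2,\infty}$ by the first assertion. With a fixed smooth cutoff, write $\mu=v_1m+\mu_2$. Here $v_1$ has compact support and is bounded in $W^{2,\infty}$, while $\mu_2\ge0$ vanishes on $I'$. By symmetry, $(v_1m)P_t=(P_tv_1)m$. Both $P_tv_1$ and $LP_tv_1=P_tLv_1$ are bounded, so $P_tv_1$ is bounded in $W^{2,\infty}(I)$. The function $\dd(\mu_2P_t)/\dd m$, extended by zero to $t\le0$, is a nonnegative solution on $\R\times I'$. So \eqref{eq:harnack} bounds it for all $t$. \qed

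\subsection{Proof of Lemma \ref{lem:wronsk}}

\paragraph{Stochastic domination.}
Write $\succeq$ for the stochastic order. Let $X'$ be the diffusion without jumps, started from $X_0$ and driven by $W$. As $a>0$, the comparison theorem gives $X_t\ge X'_t$. Given $(X_0,U_0)$, the processes $X'$ and $U$ are independent, so $(X'_t,U_t)$ converges in law to $m\otimes p$. Hence $\nu_u\succeq m$ for almost every $u$, and for every $u$ by continuity.

Both $\phi_*$ and $P_t$ preserve the order, so $(\phi_*\nu_w)P_t\succeq(\phi_*m)P_t\succeq m$. If $\nu_\alpha$ were equal to $m$, \eqref{eq:renewal} would force $(\phi_*m)P_t=m$ for almost every $t>0$. Then $\phi_*m=m$, which contradicts $a>0$. Thus $\nu_\alpha\ne m$.

Put $v(t,\cdot)=\dd(\nu_\alpha P_t)/\dd m$ and $Z(t,x)=\int_{-\infty}^x(1-v(t,\cdot))\,m$. Then $Z\ge0$ and
\[
\partial_tZ=-Dm\,\partial_xv=Dm\,\partial_x(m^{-1}\partial_xZ).
\]
Since $\nu_\alpha\ne m$, the strong maximum principle gives $Z>0$ on $(0,\infty)\times\R$.

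\paragraph{One system and one point.}
Suppose that the Wronskian $q_{g_0}q_{g_1}'-q_{g_1}q_{g_0}'$ vanishes at $x$ for all pairs in $C_c^\infty(0,\alpha/2)$. Let $g_0$ and $g_1$ concentrate at two arbitrary points. We find that $\partial_xv(t,x)=c_0\,v(t,x)$ for all $t>\beta^{-1}\log2$, with $c_0$ independent of $t$. Thus $\partial_tZ(t,x)=-c_0D(x)m(x)v(t,x)$.

By Lemma \ref{lem:reg}, $v(t,x)$ is bounded below for these $t$. As $Z$ is bounded, $c_0=0$. So $Z(t,x)$ is constant for large $t$, and equal to its limit $0$. This contradicts $Z>0$. Hence some pair has a nonzero Wronskian at $x$.

\paragraph{Uniformity.}
The class $\Sigma$ is compact for locally uniform convergence. Let $S_k\to S$ in $\{\theta\}\times\Sigma$. By the stability of stochastic differential equations with Lipschitz coefficients, $\K_k\Phi\to\K\Phi$ locally uniformly for continuous $\Phi$ with compact support. Moreover $|\K_k\Phi|\le C\lambda$. The laws $\pi_k$ have bounded second moments, so they are tight and each limit point is fixed by $\K$. By Proposition \ref{prop:fixed}, $\pi_k\to\pi$ weakly.

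With Lemma \ref{lem:reg}, this implies that $q_g$ and $q_g'$ converge uniformly on $I$ for each $g\in C_c^\infty(0,\alpha/2)$. Each Wronskian is therefore a continuous function on the compact set $\Sigma\times I$. These functions have no common zero. Hence finitely many of them have no common zero, and the maximum of their absolute values is bounded below. \qed

\subsection{Proof of Proposition \ref{prop:chi}}

For $\Psi\in\mathcal D$ we have $\pi_0(\G_0\Psi)=0$ and $\|\G_0\Psi\|\le2\|\wt\G\Psi\|$. Hence $|\pi_0(\wt\G\Psi)|\le2\epsilon\|\wt\G\Psi\|$. The orthogonal projection $\varrho$ of the constant $1$ on the closure of $\wt\G\mathcal D$ in $L^2(\pi_0)$ therefore satisfies $\|\varrho\|\le2\epsilon$. The signed measure $\mu=(1-\varrho)\pi_0$ annihilates $\wt\G\mathcal D$. It has total mass $1-\|\varrho\|^2$, and $|\mu|(\lambda)<\infty$.

Let $\Phi\in C_c^\infty(\R\times(0,\infty))$. In \eqref{eq:R}, only times $t\le C+\beta^{-1}\log(1+w)$ contribute. The derivatives of $\wt P_t[\Phi(\cdot,u)]$ in $(x,u)$ grow at most exponentially in $t$. Writing \eqref{eq:R} as an integral in $t$, we see that $\wt{\mathcal R}\Phi\in\mathcal D$. Moreover $\wt\G\wt{\mathcal R}\Phi=\wt\K\Phi-\Phi$. It follows that $\mu=\mu\wt\K$.

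By Proposition \ref{prop:fixed}, $\wt\pi=(1-\varrho)\pi_0/(1-\|\varrho\|^2)$. Since $\|1-\varrho\|^2=1-\|\varrho\|^2$, we get
\[
\chi^2(\wt\pi,\pi_0)=\frac{\|\varrho\|^2}{1-\|\varrho\|^2}\le6\epsilon^2 ,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:OU}}

By stationarity, $\int g\,(\Q g)\,p=-\frac12\int\lambda\,(g(\cdot+\alpha)-g)^2\,p\le0$ for smooth $g$ with derivatives of polynomial growth. The operator $\Q$ commutes with $\partial_z$. A Gaussian integration by parts thus gives, in $L^2(\pi_0)$,
\[
\langle\mathcal O\Psi,\Q\Psi\rangle=-\langle\Psi_z,\Q\Psi_z\rangle\ge0 .
\]
Hence $\beta^2\|\mathcal O\Psi\|^2+\|\Q\Psi\|^2\le\|\G_0\Psi\|^2\le1$. The Hermite expansion shows that $|\mathcal O\Psi(\cdot,u)|_\gau=\mathcal N(u)$, which proves the first bound.

Let $\bar\Psi=\Psi-\int\Psi\,\gau\,\dd z$. Then $\|\Q\bar\Psi\|\le\|\Q\Psi\|\le1$, and $\|\bar\Psi\|\le\|\Psi_z\|\le C$ by the Gaussian Poincar\'e inequality. We have
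\[
\beta u\,\bar\Psi_u=\lambda\big[\bar\Psi(\cdot,u+\alpha)-\bar\Psi\big]-\Q\bar\Psi ,
\]
and $p$ is bounded below on $[\alpha,3\alpha]$. So $\int_\alpha^{2\alpha}|\bar\Psi_u(\cdot,u)|_\gau^2\,\dd u\le C$. Finally,
\[
\frac{\dd}{\dd u}|\Psi_z(\cdot,u)|_\gau^2=-2\int\mathcal O\Psi\;\bar\Psi_u\,\gau\,\dd z .
\]
The function $u\mapsto|\Psi_z(\cdot,u)|_\gau^2$ and its derivative are thus both bounded in $L^1(\alpha,2\alpha)$. This gives the second bound. \qed

\begin{thebibliography}{99}\small

\bibitem{ADGL} C.~Amorino, C.~Dion-Blanc, A.~Gloter and S.~Lemler. Nonparametric estimation of the stationary density for Hawkes-diffusion systems with known and unknown intensity. arXiv:2412.08386, 2024.

\bibitem{ADGL22} C.~Amorino, C.~Dion-Blanc, A.~Gloter and S.~Lemler. On the nonparametric inference of coefficients of self-exciting jump-diffusion. \emph{Electron. J. Stat.} 16, 2022.

\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9:323--375, 2005.

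\bibitem{Costa} O.~L.~V.~Costa. Stationary distributions for piecewise-deterministic Markov processes. \emph{J. Appl. Probab.} 27, 1990.

\bibitem{DB} S.~L.~Dettmer and J.~Berg. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114, 2017.

\bibitem{DL} C.~Dion and S.~Lemler. Nonparametric drift estimation for diffusions with jumps driven by a Hawkes process. \emph{Stat. Inference Stoch. Process.} 23, 2020.

\bibitem{DLL} C.~Dion, S.~Lemler and E.~L\"ocherbach. Exponential ergodicity for diffusions with jumps driven by a Hawkes process. \emph{Theory Probab. Math. Statist.} 102:97--115, 2020.

\bibitem{DHRR} M.~Doumic, M.~Hoffmann, P.~Reynaud-Bouret and V.~Rivoirard. Nonparametric estimation of the division rate of a size-structured population. \emph{SIAM J. Numer. Anal.} 50, 2012.

\bibitem{GHR} E.~Gobet, M.~Hoffmann and M.~Rei{\ss}. Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32:2223--2253, 2004.

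\bibitem{Guan} V.~Guan, J.~Janssen, N.~Lanzetti, A.~Terpin, G.~Schiebinger and E.~Robeva. Gradient-flow SDEs have unique transient population dynamics. \emph{AISTATS}, 2026. arXiv:2505.21770.

\bibitem{HS} L.~P.~Hansen and J.~A.~Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 1995.

\bibitem{LaManno} G.~La~Manno et al. RNA velocity of single cells. \emph{Nature} 560, 2018.

\bibitem{Lieb} G.~M.~Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{LL} H.~Liu and Z.~Liu. Inversions of stochastic processes from ergodic measures of nonlinear SDEs. arXiv:2512.01307, 2025.

\bibitem{Loch} E.~L\"ocherbach. Absolute continuity of the invariant measure in piecewise deterministic Markov processes having degenerate jumps. \emph{Stochastic Process. Appl.} 128, 2018.

\bibitem{Oakes} D.~Oakes. The Markovian self-exciting process. \emph{J. Appl. Probab.} 12, 1975.

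\bibitem{Marg} \emph{On the identifiability of autonomous stochastic differential equations from time marginals}. Preprint, arXiv:2612.19814, 2026.

\bibitem{SS} J.-C.~Saut and B.~Scheurer. Unique continuation for some evolution equations. \emph{J. Differential Equations} 66:118--139, 1987.

\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Yat} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.

\end{thebibliography}

\end{document}
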